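# THE SLOPE AND INTERCEPT OF THROUGHPUT-OPTIMAL SWITCHING CURVES IN A TWO-BUFFER ROUTING PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An unreliable machine feeds fluid to two finite buffers, each drained by its own unreliable machine. Tsitsiklis showed that average cost optimal policies for this system are described by switching curves, and asked for their slope and intercepts when the buffers are large. We answer this question for weighted throughput without storage cost. The machines may be any independent, irreducible, finite Markov chains, each able to stop completely. For buffer sizes $N_1,N_2$, every optimal switching curve lies within $C\log(N_1+N_2)$ of one explicit straight line, clipped to the state space. The constant depends only on the machines and the weights, the load is unrestricted, and the logarithmic order cannot be improved in general. For convex, nondecreasing, Lipschitz storage costs we also prove that the relative value function is strictly concave and that optimal measurable controls exist and have a unique trajectory.

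Key words: Dynamic routing; Markov modulated fluid queues; switching curves; large deviations.

# 1. INTRODUCTION

## Overview

Tsitsiklis (Ref. 1) studied the routing of a continuous flow to two failure prone machines. He proved that the cost-to-go function is convex. When it is also decreasing, as it is without storage costs, his Theorem 8.4 shows that an everywhere optimal Markov law, if one exists, switches between the buffers across a connected set. The theorem does not locate that set. His Section 9 asks for its asymptotic slope and its intercepts as the buffers grow.

For exponential queues, Hajek (Ref. 2) proved that optimal switching curves are monotone, and Ref. 3 examines when they have a finite asymptote. With identical exponential servers and finite buffers, it is optimal to join the shortest queue that is not full (Ref. 4). Refs. 5–6 give an existence theory for stochastic fluid programs. Large deviations and logarithmic safety stocks have been used to design asymptotically optimal policies (Refs. 7–8) and to analyze prescribed weighted shortest queue rules (Ref. 9). We know of no result that locates the exactly optimal curves in the model of Ref. 1 with unequal machines.

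Our main result, Theorem 7.2, locates them to logarithmic accuracy when there is no storage cost. Theorem 7.3 shows that this order of error is attained. Theorem 7.1 gives the qualitative switching property with storage costs, without assuming existence of an optimum or monotonicity of the value function.

## Problem Description

Machine 0 sends material to buffers 1 and 2, which are drained by machines 1 and 2. A unit processed by machine $i$ earns $c_i$. We find that the switching curves follow the line
$$x_2=\sigma(x_1-\xi).$$
The slope $\sigma$ solves one scalar equation and does not depend on the buffer sizes. The intercept $\xi$ is zero if $c_1=c_2$, or if the mean supply is at least the total mean downstream capacity. Otherwise, with $c_1>c_2$, it is an explicit positive fraction of $N_1+N_2$.

Near the line, the advantage of one buffer over the other is typically exponentially small, so a nearly optimal policy says little about its sign. We estimate marginal values on the edges of the state space, up to polynomial factors, and then carry these estimates inward along the paths of the two priority rules. Throughout, we use the method of Ref. 1 of comparing controls on a single probability space.

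# 2. THE MODEL AND THE ADMISSIBLE CONTROLS

Let $\alpha_0(t),\alpha_1(t),\alpha_2(t)$ be independent, irreducible, finite Markov chains with generators $Q_i$, and put $\alpha=(\alpha_0,\alpha_1,\alpha_2)$. Machine $i$ has capacity $m_i=m_i(\alpha_i)\ge0$, which is zero in some state and positive in some state. Its stationary mean is $\bar m_i$. The machines of Ref. 1, with positive failure and repair rates, are the two-state case.

Fix a state $\alpha^\circ$ with $m_0=0$ and $m_1,m_2>0$. To *force* a state means to require that $\alpha$ enter it within a fixed short time and stay there for a time $T$. This has probability at least $e^{-C(1+T)}$.

Write
$$\mathcal X=[0,N_1]\times[0,N_2],\qquad N=N_1+N_2\ge2,\qquad |x|=x_1+x_2,\qquad u=e_1-e_2,$$
where $e_1,e_2$ are the unit vectors. An *admissible control* consists of nonnegative processes $\lambda_i,\nu_i$, progressively measurable for the filtration of $\alpha$, such that $\lambda_1+\lambda_2\le m_0$, $\nu_i\le m_i$, and
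$$X_i(t)=x_i+\int_0^t(\lambda_i-\nu_i)\,ds\in[0,N_i],\qquad i=1,2 .$$

**Performance Criterion.** Let $c_1,c_2>0$, and let $f(x,\alpha)$ be convex, nondecreasing and Lipschitz in $x$. We maximize the long-run expected average of the reward
$$R_t=\int_0^t\big(c_1\nu_1+c_2\nu_2-f(X,\alpha)\big)\,ds .$$

The machine state is usually suppressed. Thus $W(X_\tau)$ means $W(X(\tau),\alpha(\tau))$, and an estimate holds for every $\alpha$ unless one is named.

# 3. THE RELATIVE VALUE FUNCTION

We often compare a given trajectory, the *leader*, with a *follower* constructed from it. Two constructions are taken from the proof of Theorem 5.2 of Ref. 1.

(F1) A follower with a deficit $\delta$ in buffer $i$ idles machine $i$ and adds the unused supply $m_0-\lambda_1-\lambda_2$ to $\lambda_i$.

(F2) A follower with a surplus $\delta$ in buffer $i$ admits nothing to that buffer and runs machine $i$ at capacity.

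In both cases the other flows are copied, the gap is nonincreasing, and the follower copies all flows once the gap closes.

**Theorem 3.1:** There are a constant $g$ and a function $W(x,\alpha)$, concave in $x$, with the following properties.

a) For some $C_f<\infty$, equal to zero if $f\equiv0$,
$$-C_f\delta\le W(x+\delta e_i)-W(x)\le c_i\delta\qquad(\delta>0).\tag{3.1}$$

b) The process $J_t=R_t-gt+W(X_t)$ is a supermartingale under every admissible control.

c) From every initial state, some admissible control makes $J$ a martingale.

*Proof:* Let $W_\beta$ be the value function with discount rate $\beta$. Averaging controls shows that it is concave. Construction (F1) loses at most $c_i\delta$. Construction (F2) loses no production, and its gap closes by the time $\int m_i=N_i$, which has finite mean. Hence $W_\beta$ satisfies (3.1), uniformly in $\beta$.

The function $\beta W_\beta$ is uniformly bounded. Stopping all flows until the machines reach $\alpha'$ therefore bounds $W_\beta(x,\alpha')-W_\beta(x,\alpha)$ uniformly. By the Arzelà–Ascoli theorem, along some sequence $\beta\downarrow0$, we have $W_\beta-W_\beta(0,\alpha^\circ)\to W$ and $\beta W_\beta\to g$ uniformly. The discounted dynamic programming principle becomes
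$$W(x)=\sup E[R_t-gt+W(X_t)].$$
Conditioning on the past gives (b).

The admissible controls form a closed, bounded, convex subset of $L^2(e^{-t}dt\otimes P)$, on which $EJ_n$ is concave and continuous. The sets $\{EJ_n=J_0\}$ are thus nonempty, weakly compact and decreasing in $n$. Any control in their intersection satisfies (c). ∎

It follows that $g$ is the optimal average reward. We call a control *optimal* if $J$ is a martingale. This corresponds to everywhere optimality in Ref. 1.

Let $X$ be optimal from $x$, and let $Z$ be admissible from $z$ up to a stopping time $\tau$ of finite mean. Optional stopping gives our basic inequality:
$$W(x)-W(z)\le E\big[R^X_\tau-R^Z_\tau+W(X_\tau)-W(Z_\tau)\big].\tag{3.2}$$

Ref. 1 uses right-continuous controls. This does not affect the value function, and so does not affect the switching curves.

**Proposition 3.1:** For two-state machines, the optimal cost and the cost-to-go function of Ref. 1 are $g^*=-g$ and $V^*=W(0,\alpha^\circ)-W$.

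*Proof:* Let $T_1$ be the first return time to $(0,\alpha^\circ)$. The function $V^*$ is the infimum of $E[-R_{T_1}-g^*T_1]$ over right-continuous controls that empty both buffers during every stay in $\alpha^\circ$ of a prescribed length. On this class, $T_1$ has a uniform exponential tail. It suffices to show that $\sup EJ_{T_1}=J_0$ on the class, since repeating cycles from $(0,\alpha^\circ)$ then also gives $g^*=-g$. Theorem 3.1(b) gives one inequality.

For the other, take an optimal control. At time zero and at each jump of $\alpha$, consider the plan it would follow if no further jump occurred. Adapt this plan to the current state by (F1) and (F2), and use the average of its delays by $s\in[0,h]$. The resulting control is admissible and continuous between jumps. Each period between jumps adds $O(h)$ to its distance from the optimal trajectory. Hence $EJ_t\to J_0$ as $h\downarrow0$, for every $t$.

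The modification in Theorem 3.1 of Ref. 1 supplies the emptying property. It keeps the inflows and lowers the buffer levels, so by (3.1) it does not decrease $J_t$. Finally, $EJ_{T_1\wedge t}\ge EJ_t$, and the uniform tail lets us send $t\to\infty$. ∎

# 4. STRICT CONCAVITY AND MONOTONICITY PROPERTIES OF $W$

The first theorem adapts Theorems 5.2, 8.1 and 8.2 of Ref. 1 to measurable controls. The second completes an argument outlined there.

**Theorem 4.1:** Almost everywhere, an optimal control has $\nu_i=m_i$ when $X_i>0$. If $f\equiv0$, it also has $\lambda_1+\lambda_2=m_0$ when $X\ne(N_1,N_2)$.

*Proof:* We first show that the upper bound in (3.1) is strict. Apply (3.2) to (F1) with a large constant $\tau$. The integrand is at most $c_i\delta$. If a state with $m_0>0=m_1=m_2$ is forced quickly enough, unused supply closes the gap and the integrand is at most $c_i\delta/2$. When $f\equiv0$, using (F2) and forcing $\alpha^\circ$ shows in the same way that the lower bound is strict.

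Fix $t,\varepsilon$ and $h=\varepsilon/\max m_i$. On $\{X_i(t)\ge\varepsilon\}$, run machine $i$ at capacity during $[t,t+h]$. This is admissible up to $t+h$. It strictly increases $J_{t+h}$ whenever it increases output, so by optimality it almost surely does not increase output. Letting $t,\varepsilon$ range over the rationals proves the first claim. For the second, send the unused supply to buffer $i$ on $\{X_i(t)\le N_i-\varepsilon\}$, with $h=\varepsilon/\max m_0$. ∎

**Theorem 4.2:** $W$ is strictly concave in $x$. All optimal controls from a given state have the same trajectory, almost surely.

*Proof:* Suppose that $W(\cdot,\alpha)$ is affine between $x$ and $x'$, where $x_i<x_i'$. The average of optimal controls from these points is then optimal from their midpoint. Force $\alpha^\circ$ quickly. There is then a time interval on which $X_i=0<X_i'$. On it, the averaged control has a nonempty buffer and $\nu_i=m_i/2$, contrary to Theorem 4.1.

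If two optimal trajectories from one state differed at time $t$ with positive probability, strict concavity would give $EJ_t>J_0$ for their average. ∎

The next result is the fluid counterpart of the monotonicity in Ref. 2.

**Theorem 4.3:** If $f\equiv0$ and $\delta>0$, then $D_\delta(x)=W(x+\delta u)-W(x)$ is nonincreasing in $x_1$ and nondecreasing in $x_2$.

*Proof:* Let $X$ and $Z$ be optimal from $x+\delta u$ and $x+\eta e_2$, where $\eta>0$. Let $\tau$ be the first time that $X_1=Z_1$ or $|X|=|Z|$. It has finite mean, because a long stay in $\alpha^\circ$ empties both systems.

Before $\tau$ we have $Z_1<X_1$. By Theorem 4.1, $Z$ accepts all the supply and $X$ runs machine 1 at capacity. Consequently the running minimum $\zeta(t)=\min_{s\le t}(|Z_s|-|X_s|)$ satisfies
$$0\le-\dot\zeta\le(\nu_2^Z-\nu_2^X)^+,\qquad 0\le\zeta\le Z_2-X_2 .$$
Thus $X'=X+\zeta e_2$ and $Z'=Z-\zeta e_2$ are admissible, with rates $\nu_2^X-\dot\zeta$ and $\nu_2^Z+\dot\zeta$ at machine 2. The sum of the two rewards is unchanged.

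At $\tau$, either $\zeta=0$, or $X'$ and $Z'$ lie on the segment joining $X$ and $Z$ and have the same midpoint. In both cases $W(X')+W(Z')\ge W(X)+W(Z)$. By (3.2),
$$W(x+\delta u+\eta e_2)+W(x)\ge W(x+\delta u)+W(x+\eta e_2).$$
This is monotonicity in $x_2$. Exchanging the buffers gives the other claim. ∎

# 5. THE MARGINAL VALUE OF STORED MATERIAL

In Sections 5 and 6 we take $f\equiv0$ and number the buffers so that
$$\gamma=c_1-c_2\ge0 .$$
The letters $C,K,\kappa$ denote positive constants that depend only on the machines and on $c_1,c_2$. They may change between occurrences. For $B>0$, we write $A\preceq B$ if $A\le N^CB$, and $A\succeq B$ if $A\ge N^{-C}B$. We assume that $N_1,N_2\ge K_0\log N$, where the large constant $K_0$ is chosen last. In particular, $N$ is large.

Let $\Lambda_i(s)$ be the Perron eigenvalue of $Q_i+s\,\mathrm{diag}(m_i)$. For a two-state machine with speed $\mu$, failure rate $p$ and repair rate $r$, it is
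$$\tfrac12\Big(\mu s-p-r+\sqrt{(\mu s-p+r)^2+4pr}\Big).$$
Each $\Lambda_i$ is smooth, increasing and strictly convex, with $\Lambda_i(0)=0$ and $\Lambda_i'(0)=\bar m_i$. It dominates every diagonal entry of its matrix, so it is bounded below and tends to infinity as $s\to\infty$.

We use the standard exponential change of measure (Ref. 10). For $w\in\mathbb R^3$, the product $\psi_w$ of the three positive Perron eigenvectors makes
$$\psi_w(\alpha(t))\exp\Big(\int_0^tw\cdot m\,ds-t\sum_i\Lambda_i(w_i)\Big)\tag{5.1}$$
a martingale. Under the corresponding *tilted law*, the machines are again independent irreducible chains, with mean capacities $\Lambda_i'(w_i)$.

Let $\theta$ and $b$ be the largest roots of
$$\Lambda_0(\theta)+\Lambda_1(-\theta)+\Lambda_2(-\theta)=0,\qquad \Lambda_0(-b)+\Lambda_1(b)=0 .\tag{5.2}$$
Both are nonnegative. We have $\theta>0$ exactly when $\bar m_0<\bar m_1+\bar m_2$, and $b>0$ exactly when $\bar m_0>\bar m_1$. Hence $\theta+b>0$. Put
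$$S(t)=\int_0^t(m_0-m_1-m_2)\,ds,\qquad S_i(t)=\int_0^t(m_0-m_i)\,ds .$$

**Lemma 5.1:** Consider the original law or a fixed tilted law. Let $A(t)=\int_0^tw\cdot m\,ds$, where $w$ is fixed and some $w_i>0$.

a) If $A$ has nonnegative drift and $n\ge1$, its exit time from $(-1,n)$ has mean at most $Cn^2$, and it exits at $n$ with probability at least $\kappa/n$.

b) If the drift is positive, $A$ avoids $-1$ forever with probability at least $\kappa$. It falls $k$ below its running maximum before time $T$ with probability at most $C(1+T)e^{-\kappa k}$.

*Proof:* Poisson's equation gives a function $\chi$ such that $A(t)+\chi(\alpha(t))-t\cdot\text{drift}$ is a martingale. Force an initial rise of $A$ by a large constant and apply optional stopping. This gives the probability in (a). The mean follows by stopping the same martingale if the drift is positive, and its compensated square if the drift is zero.

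For (b), apply (5.1), for the law in question, to a small negative multiple of $w$. The probability of ever falling by $k$ is at most $Ce^{-\kappa k}$. A forced initial rise gives the first claim, and a union bound over integer times gives the second. ∎

**Lemma 5.2:** Let $\partial_i^\pm$ denote one-sided partial derivatives.

a) If $x_i=0$, then $\partial_i^+W(x,\alpha^\circ)=c_i$.

b) If $m_0>m_1+m_2$ in state $\alpha$, then $W((N_1,N_2),\alpha)-W((N_1,N_2)-d,\alpha)=O(|d|^2)$ for small $d\ge0$.

*Proof:* In (a), a follower using (F2) gains $c_i\delta$ unless $\alpha$ jumps within time $\delta/m_i$, and it never loses. In (b), the follower can run both machines at capacity and fill both buffers in time $|d|/(m_0-m_1-m_2)$. A jump intervenes with probability $O(|d|)$, and stopping there costs $O(|d|)$. ∎

**Theorem 5.1:**

a) $\partial_1^+W(x)\le c_2+C\gamma e^{-bx_1}$ for $x_1<N_1$.

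b) $c_2-\partial_1^+W(x)\preceq e^{-\theta(N-|x|)}$ for $x_1<N_1$.

c) $\partial_1^+W(s,0)-c_2\ge N^{-C}\gamma e^{-bs}-N^Ce^{-\theta(N-s)}$ for $0\le s\le N_1-2$.

d) $c_2-\partial_1^-W(s,0)\ge N^{-C}e^{-\theta(N-s)}-N^C\gamma e^{-bs}$ for $K\log N\le s\le N_1$. If $\gamma=0$ and $\bar m_0>\bar m_1+\bar m_2$, the right side may be replaced by $\kappa$.

*Proof:* In each part the leader $X$ is optimal, $0<\delta\le1$, and we let $\delta\downarrow0$ at the end.

**a)** Start $X$ at $x+\delta e_1$ and the follower $Z$ at $x$. The follower sends all the supply to buffer 1, with
$$Z_1=x_1+S_1,\qquad Z_2=\Big(x_2-\int\nu_2\Big)^+ .$$
Stop when $\eta=X_1-Z_1$ or $Z_1$ vanishes. Until then both systems run machine 1 at capacity. The follower's lost output at machine 2 and its deficit in buffer 2 add up to $\int\lambda_2\le\delta-\eta$. The integrand in (3.2) is therefore at most $c_2\delta+\gamma\eta$. Finally, $\eta>0$ at the stopping time only if $S_1$ has reached $-x_1$. By (5.1), this has probability at most $Ce^{-bx_1}$.

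**b)** We may assume that $\theta>0$. Start $X$ at $x$ and a follower $Z=X+d$ at $x+\delta e_1$. The follower will move its surplus toward a buffer where it can be used.

Put $k=K\log N$. Call buffer $i$ *low* if $Z_i\le2k$ and *high* if $Z_i\ge N_i-2k$. At each integer time, stop if both buffers are high. Otherwise choose a favored buffer $j$: a low one if possible, and in any case one that is not high. Let $j'$ be the other buffer. During the next unit period, the follower sends all the supply to $j$ while $d_{j'}>0$, and afterwards copies the leader's routing. Its downstream machines run at capacity whenever their buffers are nonempty. Stop also when $d=0$, and call the stopping time $\tau$. Long stays in $\alpha^\circ$ show that $E\tau<\infty$.

The favored buffer cannot fill during a period, and $Z_{j'}$ either drains or equals $X_{j'}$. So the follower is admissible and $d\ge0$. The leader is therefore never full, and accepts all the supply. It follows that $|d|$ is nonincreasing, and that each unit of decrease is an extra unit of output. By (3.2),
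$$W(x+\delta e_1)-W(x)\ge c_2\delta\,\big(1-P(d_\tau\ne0)\big).\tag{5.3}$$

Put $\vartheta=\theta-1/N$. For a small fixed $\varepsilon>0$, define
$$\Phi_0=\psi_0(\alpha)e^{\vartheta|Z|},\qquad \Phi_j=\psi_j(\alpha)e^{-\varepsilon Z_j+\vartheta Z_{j'}},$$
where $\psi_0,\psi_j$ are the eigenvectors in (5.1) associated with the rates
$$\Lambda_0(\vartheta)+\Lambda_1(-\vartheta)+\Lambda_2(-\vartheta)\le-\kappa/N,\qquad \Lambda_0(-\varepsilon)+\Lambda_j(\varepsilon)+\Lambda_{j'}(-\vartheta)\le-\kappa .$$
Normalize them to lie between positive constants, with $\varepsilon\psi_j\ge\vartheta\psi_0$. Let
$$\Psi=\Phi_0+\Phi_j\,1\{d_{j'}>0\}$$
before $\tau$, and freeze $\Psi$ at the value $\Phi_0$ at $\tau$.

Consider a period that does not begin with both buffers low. Then $Z_{j'}\ge k$ throughout, so only machine $j$ can idle. It idles only when $Z_j=0$. In that case $d_j=0$, hence $d_{j'}>0$, and
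$$\partial\Psi/\partial Z_j=(\vartheta\psi_0-\varepsilon\psi_j)e^{\vartheta Z_{j'}}\le0 .$$
Thus $e^{\kappa t/N}\Psi$, stopped at $\tau$, is a supermartingale during the period. A change of favored buffer at its end multiplies $\Psi$ by at most $1+Ce^{-\vartheta k}\le1+N^{-2}$, if $K$ is large. Such a period therefore does not increase $\Psi$ in conditional expectation.

A period that begins with both buffers low ends with $\Psi\le N^C$. From its beginning, forcing $\alpha^\circ$ empties $Z$, and so stops the process, within time $Ck$ and with probability at least $N^{-C}$. The expected number of these periods is thus at most $N^C$.

Consequently $E\Psi_\tau\le Ce^{\vartheta|x|}+N^C$. On $\{d_\tau\ne0\}$ both buffers are high, so $\Psi_\tau\ge\kappa e^{\vartheta(N-4k)}$. Hence $P(d_\tau\ne0)\preceq e^{-\theta(N-|x|)}$, and (5.3) proves (b).

**c)** Start $X$ at $(s,0)$ and put $I=\int(m_1-\nu_1)$. The follower $Z=X+(\delta-I)^+e_1$ uses the idle capacity of machine 1 to process its surplus. Stop when $-S_1$ leaves $(-1,s+1)$.

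We have $|X|\le s+S_1+I$. While a surplus remains, this gives $|Z|\le s+2$, so the follower is admissible. If the exit is at $s+1$, it gives $I\ge1$, so the whole surplus has earned $c_1$ per unit. By (b), any unprocessed surplus is worth at least $c_2-N^Ce^{-\theta(N-s)}$ per unit.

Under the tilt $(-b,b,0)$, the process $-S_1$ has nonnegative drift. Lemma 5.1(a) and (5.1) show that the exit is at $s+1$ with original probability at least $\kappa e^{-bs}/N$. This proves (c).

**d)** Let $k=K_1\log N$, with $K_1$ large, and suppose that $s\ge3k+2$. Start $X$ at $(s,0)$. Stop at the first time $\tau$ that $X=(N_1,N_2)$, or $S=-1$, or one of $S_1,S_2$ is $k$ below its running maximum. Up to $\tau$, Theorem 4.1 gives $|X|\ge s+S\ge s-1$. In particular, $\tau$ is at most the exit time of $S$ from $(-1,N-s)$.

Let $\eta$ be the two-sided reflection in $[0,\delta]$ of
$$\delta+\int_0^t\big(\lambda_1\,1\{X_2\le2k\}-\lambda_2\,1\{X_2>2k\}\big)\,ds .$$
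The follower $Z=X-(\eta,\delta-\eta)$ copies the outputs and uses the nonnegative inflows $\lambda_1-\dot\eta$ and $\lambda_2+\dot\eta$. We check that $Z\ge0$ up to $\tau$.

For buffer 2, only a time $t$ with $\eta(t)<\delta$ and $X_2(t)\le2k$ needs attention. Since $\eta(0)=\delta$, the level $X_2$ has previously exceeded $2k$. Let $t_0$ be the supremum of the earlier times at which it did. On $[t_0,t]$, the function $\eta$ is nondecreasing and below $\delta$, so the follower sends everything to buffer 2. Hence $Z_2(t)\ge2k-1-k\ge0$.

For buffer 1, suppose that $\eta(t)>0$. Let $t_0\le t$ be the last time with $X_2\le2k$. Then $X_1(t_0)\ge s-1-2k$. On $(t_0,t]$, the function $\eta$ is nonincreasing and positive, so the follower sends everything to buffer 1. Hence $Z_1(t)\ge s-2-3k\ge0$.

This last bound and (a) give
$$W(X_\tau)-W(Z_\tau)\le\delta\,(c_2+N^C\gamma e^{-bs}).$$
Let $F=\{X_\tau=(N_1,N_2)\}$. On $F$ we must have $m_0>m_1+m_2$ just before $\tau$. The time $\tau$ is predictable, so almost surely $\alpha$ does not jump there. By Lemma 5.2(b), the difference above is $O(\delta^2)$ on $F$. Since $F$ does not depend on $\delta$,
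$$c_2-\partial_1^-W(s,0)\ge c_2P(F)-N^C\gamma e^{-bs}.$$

The event $F$ occurs if $S$ leaves $(-1,N-s)$ at the top before either $S_i$ falls $k$ below its maximum. Under the tilt $(\theta,-\theta,-\theta)$, the drift of $S$ is nonnegative and those of $S_1,S_2$ are positive. By Lemma 5.1, the exit is at the top with probability at least $\kappa/N$, and it takes longer than $N^4$ with probability $O(N^{-2})$. A fall of size $k$ before time $N^4$ also has probability $O(N^{-2})$. Undoing the tilt gives $P(F)\ge\kappa e^{-\theta(N-s)}/N$.

If $\bar m_0>\bar m_1+\bar m_2$, then $\theta=0$, and Lemma 5.1(b) improves this to $P(F)\ge\kappa$. ∎

The two exponentials in (c) and (d) balance at the intercept. Define
$$\xi=\begin{cases}0,&\gamma=0,\\[2pt] \dfrac{\theta}{\theta+b}\,N,&\gamma>0,\end{cases}\qquad\qquad G_0=e^{-\theta(N-\xi)}.\tag{5.4}$$

**Corollary 5.1:** For a suitable $k=K\log N$:

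a) $c_2-\partial_1^-W(s,0)\succeq G_0e^{\theta(s-\xi)}$ for $\xi+k\le s\le N_1$.

b) If $\gamma>0$, then $\partial_1^+W(s,0)-c_2\succeq G_0$ for $0\le s\le\min(\xi,N_1)-k$.

*Proof:* If $\gamma>0$, the exponentials in Theorem 5.1 are $G_0e^{\theta(s-\xi)}$ and $G_0e^{-b(s-\xi)}$. Since $\theta+b>0$, one dominates the other by any required power of $N$ when $|s-\xi|\ge K\log N$. The case $\gamma=0$ is immediate from part (d). ∎

We keep this $k$ from now on. If $\gamma=0$, all results of this section also hold with the buffers exchanged.

# 6. COMPARISON OF THE TWO BUFFERS

Let $\Delta_1(x)$ be the directional derivative of $W$ along $u$, defined when $x_1<N_1$ and $x_2>0$. Let $\Delta_2(x)$ be the derivative along $-u$, defined when $x_2<N_2$ and $x_1>0$. Concavity and (3.1) give, for $\delta>0$ and wherever the terms are defined,
$$\Delta_1+\Delta_2\le0,\qquad \Delta_1(x)\ge-\Delta_2(x+\delta u),\qquad\Delta_1(x)\ge\Delta_1(x+\delta u),\tag{6.1}$$
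$$\partial_1^+W-\partial_2^-W\le\Delta_1\le c_1-\partial_2^-W.\tag{6.2}$$
The symmetric inequalities hold for $\Delta_2$. By Theorem 4.3, $D_\delta(x)\ge D_\delta(x_1,\delta)$, and therefore
$$\Delta_1(x)\ge\partial_1^+W(x_1,0)-c_2 .\tag{6.3}$$

Let $Y^i$ be the path from $x$ that sends all the supply to buffer $i$ and runs both machines at capacity, ignoring the boundary. For example, $\dot Y^1=(m_0-m_1,-m_2)$.

**Lemma 6.1:** Let $x$ be interior, let $Y=Y^1$, and let the stopping time $\tau$ be at most the first time that $Y$ meets the boundary of $\mathcal X$.

a) $\Delta_1(x)\le E[\hat\Delta_1(Y_\tau)^+]$. Here $\hat\Delta_1=0$ on $\{x_1=N_1\}$, $\hat\Delta_1=\partial_1^+W-c_2$ on the rest of $\{x_2=0\}$, and $\hat\Delta_1=\Delta_1$ elsewhere.

b) If $Y$ stays a fixed positive distance from those two edges up to $\tau$, then $\Delta_1(x)\ge E[\Delta_1(Y_\tau)]$.

The same statements hold with the indices exchanged.

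*Proof:* The time $\tau$ has finite mean, since $Y_2$ decreases at rate $m_2$.

a) Let $X$ be optimal from $x+\delta u$, and use $Y$ as follower. Stop at $\tau$, or earlier if $\eta=X_1-Y_1$ vanishes. Both systems run machine 1 at capacity, and $0\le\eta\le\delta$. With $I=\int(m_2-\nu_2)$, we have $R^X-R^Y=-c_2I$ and $X_2\le Y_2-\eta+I$. By (3.1), the integrand in (3.2) is at most
$$W\big(Y_1+\eta,(Y_2-\eta)^+\big)-c_2(\eta-Y_2)^+-W(Y).$$
This is at most $c_1\delta$, and it vanishes if $\eta=0$. If $\eta>0$, we have stopped at $\tau$, and $Y_1<N_1$. By concavity the expression is then at most $\delta\hat\Delta_1(Y_\tau)^+$, provided that $Y_2(\tau)=0$ or $\delta<Y_2(\tau)$. Divide by $\delta$ and apply the reverse Fatou lemma.

b) Let $X$ be optimal from $x$. Up to $\tau$ we have $X_2\ge Y_2$ and, by Theorem 4.1, $X_1\le Y_1$. For small $\delta$, the follower $X+\delta u$ is therefore admissible with the same flows. By (3.2) and Theorem 4.3,
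$$D_\delta(x)\ge E\,D_\delta(X_\tau)\ge E\,D_\delta(Y_\tau).$$
Divide by $\delta$ and use bounded convergence. Neither argument uses $c_1\ge c_2$. ∎

We now define the slope. For $\{i,j\}=\{1,2\}$ and $t\ge0$, let $a_i(t)$ be the largest root $a$ of
$$\Lambda_0(-a)+\Lambda_i(a)+\Lambda_j(-t)=0 .\tag{6.4}$$
The function $a_i$ is continuous, increasing, concave and bounded. It is positive for $t>0$ and differentiable where positive. Also $a_1(0)=b$ and $a_i(\theta)>0$.

Put $\theta_2=\theta$. Put $\theta_1=\theta$ if $\gamma=0$, and $\theta_1=0$ if $\gamma>0$. Define $\sigma>0$ by
$$\max_{t\ge\theta_1}\,[\,a_1(t)-\sigma t\,]=\max_{t\ge\theta_2}\,[\,\sigma a_2(t)-t\,].\tag{6.5}$$
The left side minus the right side is continuous and strictly decreasing in $\sigma$. It is positive for small $\sigma$ and negative for large $\sigma$, so there is exactly one solution. If $t_1,t_2$ attain the maxima and $\hat a_i=a_i(t_i)$, then
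$$\sigma=\frac{\hat a_1+t_2}{\hat a_2+t_1}.\tag{6.6}$$

Set
$$\ell(x)=x_2-\sigma(x_1-\xi),\qquad G_1(x)=G_0e^{-\hat a_1(x_1-\xi)+t_1x_2},\qquad G_2(x)=G_0e^{t_2(x_1-\xi)-\hat a_2x_2}.$$
By (6.6),
$$G_1/G_2=e^{(\hat a_2+t_1)\ell}.\tag{6.7}$$
By (5.1) and (6.4), $G_i(Y^i)$ times a positive function of $\alpha$ is a martingale. Let $P_i$ be the associated tilted law.

For the rest of this section assume that $\xi\le N_1$, and put $\xi'=(\xi-k)^+$. If $\gamma>0$, this assumption forces $b>0$. Thus $\hat a_1,\hat a_2>0$ in all cases.

**Lemma 6.2:**

a) In the interior, $\Delta_i\preceq G_i$. Wherever the left sides are defined, $-\Delta_1\preceq G_2$ and $-\Delta_2\preceq G_1$.

b) In state $\alpha^\circ$,
$$\Delta_1(\xi',x_2)\succeq G_0e^{\theta_1x_2}\quad(x_2\ge k),\qquad \Delta_2(x_1,0)\succeq G_0e^{\theta_2(x_1-\xi)}\quad(x_1\ge\xi+k).$$

*Proof:* a) By Lemma 6.1(a) and the martingale property, it suffices to prove the upper bounds at the points where $Y^i$ is stopped.

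Stop $Y^1$ on the boundary of $\mathcal X$. It cannot reach the top edge, and the right edge contributes zero. If $\gamma=0$, then $\hat\Delta_1\le0$ on the bottom edge. On the left edge, (6.2) and Theorem 5.1(b), with the buffers exchanged, give $\Delta_1\preceq G_0e^{\theta x_2}\le G_1$.

If $\gamma>0$, then on the left edge $\Delta_1\le c_1$ and $G_1\ge G_0e^{b\xi}=1$. On the bottom edge, Theorem 5.1(a) gives $\hat\Delta_1\le CG_0e^{-b(x_1-\xi)}\preceq G_1$ for $x_1\le\xi+k$. For larger $x_1$, Corollary 5.1(a) gives $\hat\Delta_1\le0$.

Now consider $\Delta_2$. At interior points with $x_1\le\xi'$, Corollary 5.1(b), (6.3) and (6.1) give $\Delta_2<0$. From any other interior point, stop $Y^2$ when it leaves $(\xi',N_1)\times(0,N_2)$. On $\{x_1=0\}$ we have $\hat\Delta_2\le0$, since $c_2\le c_1$. So only the bottom edge contributes. There (6.2) and Theorem 5.1(b) give
$$\Delta_2\preceq G_0e^{\theta(x_1-\xi)}\preceq G_2,$$
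because $x_1-\xi\ge-k$. The bounds on $-\Delta_i$ follow from (6.1) as $\delta\downarrow0$.

b) The second bound follows from (6.2), Lemma 5.2(a) and Corollary 5.1(a). If $\gamma=0$, the first follows by symmetry. If $\gamma>0$ and $\xi'>0$, use (6.3) and Corollary 5.1(b). If $\gamma>0$ and $\xi'=0$, then (6.2) and Lemma 5.2(a) give $\Delta_1\ge\gamma\ge\gamma G_0$. ∎

It remains to show that a priority path reaches the points in (b) often enough without drifting toward the line $\ell=0$. Define
$$A=x_i-Y^i_i,\qquad B=(-1)^{i-1}\big(\ell(Y^i)-\ell(x)\big).$$

**Lemma 6.3:** Let $1\le n\le N$, and let $T$ be the first time that $A=n$. There is $k_1=C\log N$ such that the following hold together with $P_i$-probability at least $N^{-C}$:

- $\alpha(T)=\alpha^\circ$;
- $A,B>-k_1$ on $[0,T]$;
- $B(T)\le k_1$, if $t_i>\theta_i$.

*Proof:* Under $P_i$, the drift of $A$ is $v=\Lambda_i'(\hat a_i)-\Lambda_0'(-\hat a_i)$, which is positive by strict convexity. Differentiating (6.4) shows that the drift of $B$ is
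$$v\,(\sigma-a_1'(t_1))\quad(i=1),\qquad v\,(1-\sigma a_2'(t_2))\quad(i=2).\tag{6.8}$$
By the maximality in (6.5), it is nonnegative, and it is zero if $t_i>\theta_i$.

First force an entrance into $\alpha^\circ$ before $A$ or $B$ moves by $1/2$. Let $k'=K'\log N$, with $K'$ large. If $n\le3k'$, it suffices to hold $\alpha^\circ$ until $T$.

Otherwise consider the cycles between successive entrances into $\alpha^\circ$. Their lengths have exponential tails, and the increments of $(A,B)$ over them are independent and identically distributed. The increment law has an absolutely continuous component. Indeed, a cycle can visit a state that differs from $\alpha^\circ$ only at machine 0 and has $m_0>0$, and the velocities in these two states are linearly independent.

We use Stone's local limit theorem (Ref. 11) in the following form. For centered i.i.d. vectors in $\mathbb R^2$ with finite variance, whose characteristic function has modulus less than one away from zero, the sum of $q$ terms lies in $[-1,1]^2$ with probability asymptotic to a positive multiple of $1/q$.

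Apply this to the centered increments of $q=\lfloor(n-2k')/\bar A\rfloor$ cycles, where $\bar A$ is the mean increment of $A$. Rotate these cycles so that they begin at a minimum of the centered partial sums of $B$, as in Ref. 12. If the centered total lies in $[-1,1]^2$, all centered partial sums of $B$ after the rotation are at least $-1$. By exchangeability, the two properties hold without rotation with probability at least $\kappa/q^2\ge\kappa N^{-2}$.

Discard the outcomes in which a cycle lasts longer than $k'$, or $A$ falls $k'$ below its running maximum before time $N^2$. Their probability is at most $N^{-3}$ if $K'$ is large. On the remaining event, $A$ ends at $n-2k'+O(1)$ and has not reached $n$. Both $A$ and $B$ have stayed above $-Ck'$, and $B$ ends below $2$ if its drift is zero. Finally, hold $\alpha^\circ$ until $A=n$. This takes time $O(k')$ and has conditional probability at least $N^{-C}$. ∎

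# 7. CHARACTERIZATION OF THE SWITCHING CURVES

For $0\le\rho\le N$, let $H_\alpha(\rho)$ be the maximizer of $W(\cdot,\alpha)$ on the segment $\{x\in\mathcal X:|x|=\rho\}$. By Theorem 4.2 it is unique, and hence continuous in $\rho$. The points of these segments to the left and to the right of the maximizer form the regions
$$U_\alpha=\{\Delta_1>0\},\qquad L_\alpha=\{\Delta_2>0\}$$
of Ref. 1. These definitions apply with storage costs as well.

**Theorem 7.1:** Let $f$ be any storage cost allowed in Section 2. From every state there is an optimal admissible control, and the optimal trajectory is unique. Almost everywhere, every optimal control has $\lambda_2=0$ on $U_\alpha$ and $\lambda_1=0$ on $L_\alpha$.

If $f\equiv0$, then also $\lambda_1=m_0$ on $U_\alpha$ and $\lambda_2=m_0$ on $L_\alpha$, and both coordinates of $H_\alpha(\rho)$ are nondecreasing and 1-Lipschitz.

*Proof:* Existence and uniqueness are Theorems 3.1 and 4.2. Each point of $U_\alpha$ has a relative neighborhood $O$ and an $\varepsilon>0$ such that
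$$W(x+\eta u,\alpha)-W(x,\alpha)\ge\varepsilon\eta\qquad(x\in O,\ 0\le\eta\le\varepsilon).$$
Suppose that at time $t$ the machines are in state $\alpha$ and $X$ is in a smaller neighborhood. Divert $\lambda_2$ to buffer 1 until time $t+h$ or the next jump. Let $\eta$ be the amount diverted if no jump occurs. It is known at time $t$, and it bounds the amount diverted if a jump does occur. The conditional expected gain in $J$ is at least $(\varepsilon-O(h))\eta$, so $\eta=0$ for small $h$. A countable covering gives $\lambda_2=0$ on $U_\alpha$. The case of $L_\alpha$ is symmetric.

Let $f\equiv0$. Theorem 4.1 gives the stated rates. By Theorem 4.3, if a move from one value of $x_1$ to a larger one increases $W$ on one segment, it does so on every higher segment where both values are feasible. Hence the first coordinate of the maximizer cannot decrease. The same holds for the second, and their sum is $\rho$. ∎

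Let $\Gamma(\rho)$ be the point of the segment $\{x\in\mathcal X:|x|=\rho\}$ nearest to the line $x_2=\sigma(x_1-\xi)$. Thus $\Gamma$ follows the bottom edge up to $\xi$, then the line, then the top or right edge. If $\xi\ge N_1$, it consists of the bottom and right edges.

**Theorem 7.2:** Let $f\equiv0$ and $c_1\ge c_2$, and define $\xi$ and $\sigma$ by (5.4) and (6.5). There is a constant $C$, depending only on the machines and on $c_1,c_2$, such that for all buffer sizes with $N\ge2$, all $\alpha$ and all $\rho$,
$$\|H_\alpha(\rho)-\Gamma(\rho)\|_\infty\le C\log N .\tag{7.1}$$
Moreover, if $N_1,N_2\ge C\log N$, then for $x\in\mathcal X$:

a) If $x_2\ge\sigma(x_1-\xi)+C\log N$, $\;x_1\le N_1-C\log N$ and $x_2>0$, then $x\in U_\alpha$.

b) If $x_2\le\sigma(x_1-\xi)-C\log N$ and $x_2\le N_2-C\log N$, then $x\in L_\alpha$.

*Proof:* If $\min(N_1,N_2)<K_0\log N$, the segments are so short that (7.1) is immediate. We may therefore use Sections 5 and 6. Let $r_0=K_2\log N$, with $K_2$ large, and suppose first that $\xi\le N_1$.

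Take an interior $x$ with $r=\ell(x)\ge r_0$ and $\xi'+1\le x_1\le N_1-r_0$. Stop $Y=Y^1$ at the first time $\tau$ that
$$Y_1=\xi',\qquad Y_1=N_1-1,\qquad\text{or}\qquad \ell(Y)=r-k_1 .$$
Until then, $Y_2\ge r-k_1-\sigma k\ge k$, so Lemma 6.1(b) applies. At every exit point, Lemma 6.2(a) and (6.7) give
$$\Delta_1(Y_\tau)/G_1(Y_\tau)\ge-N^Ce^{-(\hat a_2+t_1)r}.$$
On the event of Lemma 6.3, with $n=x_1-\xi'$, the exit is at $Y_1=\xi'$ in state $\alpha^\circ$. Moreover, $Y_2(\tau)\le r+k_1$ if $t_1>\theta_1$. On this event Lemma 6.2(b) gives
$$\Delta_1(Y_\tau)/G_1(Y_\tau)\succeq e^{-(t_1-\theta_1)Y_2(\tau)}\succeq e^{-t_1r}.$$
Changing the measure to $P_1$ in Lemma 6.1(b), we obtain
$$\frac{\Delta_1(x)}{G_1(x)}\ge e^{-t_1r}\big(N^{-C}-N^Ce^{-\hat a_2r}\big).\tag{7.2}$$
Here $C$ does not depend on $K_2$. The right side is positive when $K_2$ is large.

Next take an interior $x$ with $r=-\ell(x)\ge r_0$ and $1\le x_2\le N_2-r_0$. Stop $Y=Y^2$ when $Y_2=0$, or $Y_2=N_2-1$, or $\ell(Y)=-r+k_1$. Until then, $Y_1-\xi\ge(r-k_1)/\sigma\ge k$. At every exit point,
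$$\Delta_2/G_2\ge-N^Ce^{-(\hat a_2+t_1)r}.$$
On the event of Lemma 6.3, with $n=x_2$,
$$\Delta_2/G_2\succeq e^{-(t_2-\theta_2)(Y_1-\xi)}\succeq e^{-t_2r/\sigma}.$$
By (6.6), for large $K_2$,
$$\frac{\Delta_2(x)}{G_2(x)}\ge e^{-t_2r/\sigma}\big(N^{-C}-N^Ce^{-\hat a_1r/\sigma}\big)>0 .\tag{7.3}$$

We now prove (a) and (b), for any $\xi$, with margin $2r_0$. Let $x$ be as in (a). If $\gamma>0$ and $x_1\le\min(\xi,N_1)-k$, then $\Delta_1(x)>0$ by (6.3) and Corollary 5.1(b). This covers the whole case $\xi>N_1$. Otherwise $x_1\ge\xi'$ and $x_2\ge2r_0-\sigma k>1$. Then (7.2) applies at $x+u$, and (6.1) gives $\Delta_1(x)>0$. If $x$ is as in (b), then necessarily $\xi<N_1$, and we apply (7.3) at $x-u$.

Finally, suppose that $x=H_\alpha(\rho)=\Gamma(\rho)-ru$ with $r\ge2r_0$. Then $\Gamma(\rho)$ is not the left end of its segment, so $\ell(\Gamma(\rho))\ge0$. It follows that $\ell(x)\ge r$, $x_1\le N_1-r$ and $x_2>0$. By (a), $x\in U_\alpha$, which is impossible. A deviation on the other side contradicts (b). ∎

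The last theorem shows that the error in (7.1) cannot be replaced by $o(\log N)$.

**Theorem 7.3:** There are two-state machines and an $\varepsilon>0$ such that, for $f\equiv0$, $c_1=c_2$ and all large $N_1=N_2$,
$$\max_\rho\|H_\alpha(\rho)-\Gamma(\rho)\|_\infty\ge\varepsilon\log N\qquad\text{for every }\alpha .$$

*Proof:* We first find machines satisfying
$$\bar m_0>\bar m_1+\bar m_2,\qquad t_1>0,\qquad \sigma a_2'(0)<1 .\tag{7.4}$$
Fix machines 0 and 2 with $\bar m_0>\bar m_2$. Give machine 1 a speed $\mu>\bar m_0$, failure rate $p$ and repair rate $p^2$, and let $p\downarrow0$. Then $\bar m_1\to0$, which gives the first condition.

Since $\Lambda_1(a)\ge\mu a-p$ and $\Lambda_0(-a)\ge-\bar m_0a$, we have $b\to0$. The first of these inequalities also keeps $\sup a_1$ bounded. The number $a_2(0)>0$ is fixed, and $a_2'(0)$ is a fixed multiple of $\bar m_1$. By (6.5), $\sigma a_2(0)\le\sup a_1$, so $\sigma a_2'(0)\to0$. If $t_1=0$, then (6.5) would give both $\sigma a_2(0)\le b$ and $\sigma\ge a_1'(0)\ge\bar m_2/\mu$. This is impossible for small $p$.

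Fix machines satisfying (7.4). Then $\theta=\xi=t_2=0$ and $G_0=1$. Let $T$ be the first time that $Y^1_1=0$. For interior $x$, Lemma 6.1(a) and a change of measure give
$$\Delta_1(x)\le C\,G_1(x)\,E_1\big[e^{-t_1Y^1_2(T)};\ Y^1_2(T)\ge0\big].$$
Under $P_1$, the time $T\ge x_1/\mu$ is independent of machine 2. Given the states of that machine at integer times, its integrated capacities over unit intervals are independent, with laws in a fixed finite family of nondegenerate laws.

By the Kolmogorov–Rogozin inequality (Ref. 13), a sum of $q$ such variables lies in any unit interval with probability at most $Cq^{-1/2}$. Since $t_1>0$, the expectation above is at most $C(1+x_1)^{-1/2}$. By (6.1) and (6.7),
$$\Delta_2(x)/G_2(x)\ge-C(1+x_1)^{-1/2}e^{(\hat a_2+t_1)\ell(x)}.\tag{7.5}$$

Choose $\varepsilon'>0$ with $(\hat a_2+t_1)\varepsilon'<1/4$. Take
$$x_1=\frac{N}{4+4\sigma},\qquad x_2=\sigma x_1+\varepsilon'\log N .$$
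Stop $Y=Y^2$ when $Y_2=0$, or $Y_2=N_2-1$, or $Y_1=\sqrt N$, or $B=-1$. By (7.5), $\Delta_2/G_2\ge-o(1)$ at every exit point.

Under $P_2$, both $A$ and $B$ have positive drift, by (6.8) and (7.4). Also $\sigma Y_1=B+Y_2-\varepsilon'\log N$. By Lemma 5.1(b) and the law of large numbers, the following event has probability bounded away from zero: $Y_2$ reaches $1$ before the path is stopped, with $B$ and $Y_1$ then of order $N$. Force $\alpha^\circ$ from that time until $Y_2=0$. At such an exit $G_2=1$, and $\Delta_2\ge\kappa$ by (6.2), Lemma 5.2(a) and the last claim of Theorem 5.1(d).

Lemma 6.1(b) now gives $\Delta_2(x)/G_2(x)\ge\kappa-o(1)>0$. Thus $H_\alpha(|x|)$ lies to the left of $x$, whereas $\Gamma(|x|)$ lies $\varepsilon'\log N/(1+\sigma)$ to its right. ∎

# 8. CONCLUSIONS – OPEN QUESTIONS

Without storage costs, and outside strips of logarithmic width, the exactly optimal policy compares $\sigma(x_1-\xi)$ with $x_2$ and feeds the buffer with the smaller value. Neither parameter depends on the machine state or on how the total storage is divided.

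If $\bar m_0\ge\bar m_1+\bar m_2$, the line passes through the origin and does not depend on the rewards. If $\bar m_0<\bar m_1+\bar m_2$, any fixed advantage $c_1>c_2$ creates a reserve $\theta N/(\theta+b)$ for machine 1. When $\theta N_2\ge bN_1$, this reserve covers its whole buffer, and the buffer has priority until it is within $O(\log N)$ of being full.

Several questions remain open. Our constants are not uniform as $c_1-c_2\downarrow0$, and the transition between the two values of the intercept is not described. We have proved existence among measurable controls, but not that an optimal control can be chosen right-continuous. Finally, Lemma 6.1 relies on there being only one direction in which material can be redistributed, so locating the switching surfaces for three or more buffers will need a further idea.
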